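# Near-Greedy Exploration with a Map in Almost Linear Planning Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent searches for a goal in an unknown, deterministic, strongly connected state space with $e$ actions. We study how much computation it needs to use the map that it learns. The standard use of such a map is greedy: walk to the closest unexplored action and execute it. For every fixed $\varepsilon>0$, we give a deterministic algorithm that keeps each of these walks within a factor $1+\varepsilon$ of the shortest possible one and computes for a total time of $e^{1+o(1)}+t\log^{O(1)}e$ during $t$ steps. Thus, all replanning together costs little more than reading the map once. We also show that deterministic algorithms need both the approximation and the amortization, assuming that triangle detection in graphs with $m$ edges takes time $m^{4/3-o(1)}$. Exactly greedy behavior then requires polynomial amortized deliberation time, and every constant-factor approximation requires polynomial deliberation time before some steps.

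## Introduction

Suppose that an agent has to find a goal in a deterministic state space that it does not know. It learns the effect of an action only by executing it, and actions need not be reversible. The agent spends two resources: steps, and computation between steps.

[Koenig and Simmons, 1993] analyzed the first resource. Q-learning, which keeps no map and hardly deliberates, has the best possible big-O number of steps over all domains of a given size. In some domains, however, a learned map saves a factor proportional to the number of states. They describe this saving as being bought with additional deliberation, but do not determine the price.

We study that price for the behavior that they identify as the aim of real-time planning schemes such as DYNA [Sutton, 1990] and prioritized sweeping [Moore and Atkeson, 1992]. A **greedy** agent repeatedly walks to the closest unexplored action and executes it. Its number of steps has been studied by [Koenig and Smirnov, 1996] and [Albers and Henzinger, 2000]. The general trade-off between planning and acting has been studied experimentally, for example by [Moerland et al., 2020].

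Greedy behavior is expensive because a single step can change, for every state, the distance to the closest unexplored action. With $n$ states and $e$ actions, the method of [Even and Shiloach, 1981] maintains these distances in total time $O(en)$. Cutting it off at depth $\sqrt e$, and searching from scratch before longer walks, gives time $O((e+t)\sqrt e)$ for $t$ steps. The overhead is polynomial either way.

The closest earlier work concerns $(1+\varepsilon)$-approximate shortest paths in changing directed graphs. Under edge deletions, single-source distances can be maintained deterministically in total time $n^{8/3+o(1)}$ [Bernstein et al., 2020a]. If the deletions do not depend on the answers, roughly $\min(n^2,en^{2/3})$ suffices [Bernstein et al., 2020b]. Almost linear time is known for one fixed pair of vertices [van den Brand et al., 2024]. It is also known under edge insertions, where distances shrink, first for insertions at the source [Górkiewicz and Karczmarz, 2025] and then in general [Liu, 2025].

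These results do not cover an exploring agent. Its distances grow although its map gains edges, it asks for paths from changing locations, and it always removes the very target that the planner has chosen. We know of no earlier method with subpolynomial overhead for this problem.

We obtain such a method for walks that are within a factor $1+\varepsilon$ of the shortest (Theorems 1 and 2). Every vertex of the map gets a stored path to an **anchor** near the unexplored region. A minimum-cost flow spreads the vertices over the anchors, so that few stored paths become useless during the whole exploration. Vertices that do lose their paths are handed to a smaller planner of the same kind. We spread the load by doubling capacities, an idea taken from the congestion balancing of [Bernstein et al., 2020a]. Reduced edge lengths and periodic rebuilding are standard tools.

We then give conditional lower bounds for exactly shortest walks and for a hard limit on the time between steps (Theorems 3 and 4).

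## Notation and Assumptions

The state space has a finite set $S$ of states, a start state, and a non-empty set of goal states. $A(s)$ is the set of actions of $s$, and $succ(s,a)$ is the result of executing $a$ in $s$. We write $n=|S|$ and $e=\sum_s|A(s)|$. The state space is strongly connected, and no two actions of a state have the same successor.

The agent observes its current state $s$, the set $A(s)$, and whether $s$ is a goal. It knows neither $n$ nor $e$, and it stops at the first goal. All algorithms are deterministic and run on a word RAM.

An action is **explored** once it has been executed. A **trip** is the possibly empty sequence of explored actions that the agent executes on its way to the next unexplored action. Let $\ell^*$ be the length of the shortest trip that is possible when a trip begins. An algorithm is **$\alpha$-greedy** if every trip has length at most $\alpha\ell^*$. It has **amortized deliberation time** $\tau$ if it computes for a total time of $O((e+t)\tau)$ during $t$ steps.

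For constant $\alpha$, this relaxation preserves the familiar step bounds of greedy behavior. There are at most $e$ trips, so the agent needs $O(en)\le O(n^3)$ steps, like Q-learning. Now suppose that the state space is Eulerian. A maximal run of unexplored actions that finds no goal can then end only where it began, and leaves that state fully explored. Hence at most $n$ trips are non-empty, and $e+\alpha n^2=O(n^2)$ steps suffice. Q-learning can need $\Omega(n^3)$ steps in such state spaces [Koenig and Simmons, 1996].

We use one published result as a subroutine.

**Minimum-cost flow** [van den Brand et al., 2023]. *In a network with $O(q)$ vertices and edges and with integer supplies, capacities, and costs bounded by a polynomial in $q$, an integral minimum-cost flow can be computed deterministically in time $q^{1+o(1)}$.*

Our planner solves the following **frontier problem**. Initially, all vertices are **open** and there are no edges. A **closing** turns an open vertex into a **closed** one and gives it one or two outgoing edges with positive integer lengths $w$. A vertex is stored from the time when it is first mentioned, so $q$ closings involve at most $3q$ vertices. A sequence of closings is **legal** if every vertex can always reach an open vertex.

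Let $d(x)$ be the current distance from $x$ to the closest open vertex. The planner has to approximate $d$ and to produce corresponding walks on request.

The value $d(x)$ never decreases. Indeed, a path to an open vertex after a closing has a prefix that led to an open vertex before the closing.

## Planning with Anchors

Fix $\varepsilon\in(0,1]$. Suppose that there are fewer than $N$ closings and that all lengths are at most $N$. By increasing $N$ to $N^{1+o(1)}$, we may assume that $N=2^{k^2}$ for an integer $k$. Put
$$K=2^k,\qquad \kappa=\lceil 4k/\varepsilon\rceil,\qquad \alpha_j=(1+1/\kappa)^{2j}.$$
Then $K^k=N$ and $\alpha_k\le\exp(\varepsilon/2)\le1+\varepsilon\le2$.

A **planner of level $j$** accepts up to $K^j-1$ closings and maintains an estimate $E(x)$ for every vertex. A planner of level 0 accepts no closings and has $E=0$. The frontier problem is given to a planner of level $k$.

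A planner of level $j\ge1$ occasionally **rebuilds** its data. Let $h$ be the function $d$ at the last rebuild, with $h=0$ before the first one. Define the **reduced length** $\rho$ and a second length $w'$ of every edge by
$$\rho(u,v)=w(u,v)+h(v)-h(u),\qquad w'(u,v)=w(u,v)+\kappa\rho(u,v).$$
We have $\rho\ge0$. For edges present at the last rebuild this is the triangle inequality, and for later edges $h(u)=0$. Thus $w'$ is a positive integer. For every walk $\pi$ from $x$ to $y$,
$$\rho(\pi)=w(\pi)+h(y)-h(x).\tag{1}$$

A rebuild gives every closed vertex $x$ an anchor and a stored path to it. It also gives $x$ a **scale** $\Delta(x)$, the unique integer power of two (possibly less than one) with
$$4\kappa\le h(x)/\Delta(x)<8\kappa.\tag{2}$$

Between rebuilds, the planner has a **helper**, which is a planner of level $j-1$. Closed vertices without an anchor are closed in the helper, with the same edges but with lengths $w'$. All other vertices are open in the helper. We write $d'$ and $E'$ for the distances and estimates of the helper, and define
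$$E(x)=(1+1/\kappa)\bigl(h(x)+E'(x)/\kappa\bigr).\tag{3}$$
Figure 1 shows how a closing is processed.

> To close a vertex $u$:
>
> 1. Record $u$ and its edges, and put $u$ into a queue.
> 2. If the queue is empty, report the vertices whose estimates have changed, and stop.
> 3. Remove a vertex $x$ from the queue. If the helper has already received $K^{j-1}-1$ closings, then empty the queue, rebuild, and go to 2.
> 4. Close $x$ in the helper.
> 5. For every vertex $z$ that the helper reports, recompute $E(z)$. For every $\Delta$ with $E(z)>2\Delta$, **release** all vertices of scale $\Delta$ that are anchored at $z$: remove their anchors and put them into the queue.
> 6. Go to 2.

Figure 1: A planner of level $j$

Every vertex $z$ has a **capacity** $c(z,\Delta)$ for every scale $\Delta$. Capacities start at one. They belong to the planner and survive its rebuilds.

During a rebuild, $z$ is **eligible** for scale $\Delta$ if $h(z)\le\Delta$. It is a **candidate** for $x$ if it is eligible for $\Delta(x)$ and some path from $x$ to $z$ has reduced length less than $\Delta(x)$. For example, the open vertex closest to $x$ is a candidate.

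Let $X$ be a set of closed vertices of scale $\Delta$. A **round** assigns some members of $X$ to eligible vertices so that the following conditions hold.

- **(R1)** Every $z$ receives at most $c(z,\Delta)$ vertices. We call $z$ **full** if it receives exactly that many.
- **(R2)** Every assigned vertex has a stored path of reduced length at most $2\Delta$ to the vertex that receives it.
- **(R3)** Every candidate of an unassigned member of $X$ is full.

Figure 2 shows how a rebuild uses rounds.

> 1. Compute $h:=d$ with Dijkstra's algorithm. Discard all anchors, replace the helper by a new one, and recompute $E$.
> 2. For every scale $\Delta$, let $X$ be the set of closed vertices of that scale, and repeat lines 3–5 until $X$ is empty.
> 3. Perform a round on $X$.
> 4. If at least half of $X$ is assigned, the round **succeeds**. Anchor each assigned vertex at the vertex that received it, and remove it from $X$.
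> 5. Otherwise the round **fails**. Discard the assignment, and double $c(z,\Delta)$ for every full $z$.

Figure 2: A rebuild (every round may use the entire capacities)

We first implement a round. Let $q$ be the number of closed vertices. A capacity is doubled only when it is less than $|X|/2$, so all capacities are at most $q$. We build the following network.

- Every edge of the graph gets capacity $q$ and cost $1+\lfloor q\rho/\Delta\rfloor$. Edges that cost more than $2q$ are omitted.
- Every eligible $z$ gets an edge of cost $0$ and capacity $c(z,\Delta)$ to a new sink.
- Every $x\in X$ supplies one unit, and gets an **escape edge** of cost $2q$ and capacity $q$ to the sink.

Compute an integral minimum-cost flow. It is acyclic, since every cycle has positive cost. Consider any decomposition of it into one path for each $x\in X$.

No path costs more than $2q$, since it could otherwise be replaced by the escape edge of its first vertex. Hence the path of $x$ either is that escape edge or ends with the zero-cost edge of an eligible $z$. In the second case we assign $x$ to $z$. Condition (R1) is clear. Condition (R2) holds because every graph edge costs at least $q\rho/\Delta$.

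For (R3), let $z$ be a candidate of an unassigned $x$. A simple path from $x$ to $z$ has at most $q$ edges. If its reduced length is less than $\Delta$, it therefore costs less than $2q$. Were $z$ not full, moving the unit of $x$ to this path would give a cheaper flow.

The paths may be too long in total to be written down, so we store them implicitly. Process the vertices in a topological order of the flow. At each vertex, concatenate the lists of units on its incoming edges and its own unit, if any. Then split this list into consecutive pieces whose sizes are the flows on its outgoing edges. With balanced trees this takes time $O(q\log q)$ in total, and the lists that reach the sink give the assignment.

We keep the sizes and offsets of the pieces. The position of a unit at one vertex then determines its next edge and its position at the next vertex. This proves the following lemma.

**Lemma 1** *With $q$ closed vertices, a round takes time $q^{1+o(1)}$. Each stored path can be followed in constant time per edge.*

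Next we count the rounds of one rebuild at one scale. At most $k^2$ succeed, since each success halves $X$ and $|X|<2^{k^2}$.

While $X$ is unchanged, fix one candidate for each of its members. By (R3), a failure doubles the capacity of this candidate for more than half of the members. No capacity is doubled more than $k^2$ times. Hence there are fewer than $2k^2$ failures in a row.

**Lemma 2** *A rebuild performs $O(k^4)$ rounds per scale, of which at most $k^2$ succeed.*

In particular, rebuilds terminate. Since a vertex enters the queue at most once between rebuilds, induction on the level shows that Figure 1 terminates as well.

We now prove, by induction on $j$, that the estimates are accurate. Level 0 is trivial.

For the upper bound, take a shortest path from $x$ to an open vertex $y$. Then $h(y)=0$, and $y$ is also open in the helper. The prefix that ends at the first vertex that is open in the helper is a path in the helper's graph. Thus the helper's closings are legal, and by (1),
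$$d'(x)\le(\kappa+1)d(x)-\kappa h(x).$$
By induction $E'\le\alpha_{j-1}d'$, and therefore
$$E(x)\le(1+1/\kappa)\,\alpha_{j-1}\bigl(h(x)+d'(x)/\kappa\bigr)\le\alpha_j\,d(x).\tag{4}$$
This argument does not need the queue to be empty. So (4) also holds whenever line 5 of Figure 1 tests an estimate.

Walks are requested only between closings. At such times, every vertex that is open in the helper is open or anchored. Moreover, the anchor $z$ of a vertex of scale $\Delta$ satisfies $E(z)\le2\Delta$. This is true after a rebuild because $z$ is eligible, and line 5 preserves it.

To produce a walk, the planner repeats the following until its current vertex $x$ is open.

- If $x$ is anchored at $y$, it follows the stored path $\pi$ to $y$. This path is non-empty because $h(x)>\Delta(x)\ge h(y)$. By (1), (R2), and (2),
$$w(\pi)+E(y)\le h(x)+4\Delta(x)\le E(x).$$
- Otherwise it follows the helper's walk $\pi$ from $x$ to a vertex $y$ that is open in the helper. This walk is non-empty, $E'(y)=0$, and by induction $\kappa\rho(\pi)\le w'(\pi)\le E'(x)$. By (1) and (3),
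$$w(\pi)+E(y)\le(1+1/\kappa)\bigl(h(x)+\rho(\pi)\bigr)\le E(x).$$

In both cases the estimate falls by at least the positive length of $\pi$. The process therefore ends at an open vertex, after a walk no longer than the initial estimate.

**Lemma 3** *On every legal sequence, a planner of level $j$ maintains $d(x)\le E(x)\le\alpha_jd(x)$ between closings, and can produce a walk of length at most $E(x)$ from $x$ to an open vertex.*

## Worst-Case Complexity of the Planner

The main danger is that a planner releases the same vertices again and again. We show that this cannot happen often on average, whatever the closings are.

If a planner has edge lengths at most $W$, then its distances are at most $NW$, and its helper has edge lengths at most $3\kappa NW$. Since $\kappa=O(k)$, all distances at all levels are at most $2^{O(k^3)}$. Hence there are only $\sigma=O(k^3)$ possible scales. All numbers, including the rational estimates, have $\log^{O(1)}N$ bits.

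Consider the entire life of one planner, during which it receives $q$ closings. A **stage** of a closed vertex $x$ is a maximal sequence of consecutive rebuilds in which both $\Delta(x)$ and $\lfloor h(x)/\Delta(x)\rfloor$ stay the same. Since $h(x)$ never decreases, (2) shows that $x$ has at most $4\kappa\sigma$ stages.

We claim that one vertex is a candidate for $x$ throughout a stage. The planner does not know which vertex this is.

Let $\Delta$ be the scale of the stage. Let $h_1$ and $h_2$ be the distances at its first and last rebuild, so that $h_2(x)-h_1(x)<\Delta$. Take a shortest path from $x$ to an open vertex at the last rebuild. Let $z$ be its first vertex that was open at the first rebuild, and let $\pi$ be the prefix that ends at $z$.

All edges of $\pi$ were present at the first rebuild. Hence $w(\pi)\ge h_1(x)$. Also, $w(\pi)+h_2(z)=h_2(x)$. At every rebuild of the stage we have $h_1\le h\le h_2$, and thus
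$$h(z)\le h_2(x)-w(\pi)\le h_2(x)-h_1(x)<\Delta,$$
$$\rho(\pi)=w(\pi)+h(z)-h(x)\le h_2(x)-h_1(x)<\Delta.$$
This proves the claim. The vertex $z$ may be closed long before the stage ends, which is why we allow closed vertices to be anchors.

**Lemma 4** *For every stage of $x$, some vertex is a candidate for $x$ in all rebuilds of that stage.*

We can now bound the capacities. A failed round increases their sum by at most the number of assigned vertices. This is less than the number of unassigned members of $X$, so we charge one unit to each of the latter.

By (R3), every charge to $x$ doubles the capacity of the candidate from Lemma 4. Thus $x$ is charged at most $k^2$ times per stage. The initial capacities sum to at most $3q\sigma$, and so the final ones satisfy
$$\sum_{z,\Delta}c(z,\Delta)\le3q\sigma+4q\kappa\sigma k^2=O(qk^6).\tag{5}$$

By (R1) and Lemma 2, at most $k^2c(z,\Delta)$ vertices of scale $\Delta$ are anchored at $z$ at any time. When they are released, (4) gives
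$$d(z)\ge E(z)/2>\Delta.$$
Since $d(z)$ never decreases, $z$ is never again eligible for $\Delta$. Every pair $(z,\Delta)$ therefore releases vertices at most once in the life of the planner. By (5), there are $O(qk^8)$ releases in all. Apart from releases, only the $q$ closings add vertices to the queue.

**Lemma 5** *A planner that receives $q$ closings puts vertices into its queue at most $Fq$ times, where $F=O(k^8)$.*

Now suppose that the planner of level $k$ receives $q$ closings. By Lemma 5, all planners of level $j$ together receive at most $F^{k-j}q$ closings and make at most $F^{k-j+1}q$ queue insertions.

Each rebuild at level $j$ follows $K^{j-1}$ removals from that planner's queue since its previous rebuild or its creation. By Lemmas 1 and 2, the rebuild takes time $K^jN^{o(1)}$. All rebuilds at all levels therefore take time at most
$$\sum_{j=1}^k\frac{F^{k-j+1}q}{K^{j-1}}\,K^jN^{o(1)}\le q\,kKF^k\,N^{o(1)}=q\,N^{o(1)},$$
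because $kKF^k=2^{O(k\log k)}$ while $N=2^{k^2}$.

The remaining work is within the same bound. By (3), every change of an estimate originates in a rebuild at the same or a lower level. It is reported through at most $k$ levels, and at most $\sigma$ scales are tested at each. Dictionary operations and arithmetic take time $\log^{O(1)}N$.

Finally, every piece of a requested walk is non-empty and the recursion has depth $k$. A walk therefore costs $\log^{O(1)}N$ time per edge. Together with Lemma 3, this gives our first theorem.

**Theorem 1** *For every fixed $\varepsilon\in(0,1]$ there is a deterministic data structure that, given $N$, processes any legal sequence of $q<N$ closings with lengths at most $N$ in total time $qN^{o(1)}$. It maintains estimates with $d(x)\le E(x)\le(1+\varepsilon)d(x)$ for all vertices. On request it produces a walk of length at most $E(x)$ from $x$ to an open vertex, in time $\log^{O(1)}N$ per edge. The closings may depend on its earlier answers.*

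## Worst-Case Deliberation Time of Greedy Algorithms

We now give the planner to the agent. Assume that $\varepsilon\le1$. The agent keeps a bound $N$, initially a sufficiently large power of two that depends only on $\varepsilon$. It sets $\lambda=\log_2N$ and $M=\lceil8\lambda/\varepsilon\rceil\le N$, and uses Theorem 1 with accuracy $\varepsilon/2$.

Every visited non-goal state $s$ is represented by a balanced binary tree with a root $r(s)$ and, below it, one leaf for each action of $s$. Tree edges point away from the root and have length one. Figure 3 shows the algorithm.

> 1. Let $s$ be the current state. If $s$ is a goal, stop.
> 2. If $s$ is visited for the first time, close the inner vertices of its tree, from the root downwards.
> 3. Request a walk from $r(s)$. Execute, in order, the actions of the closed leaves on this walk.
> 4. Execute the unexplored action whose leaf ends the walk. Let $s'$ be the resulting state.
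> 5. If $s'$ is not a goal, close that leaf with one edge of length $M$ to $r(s')$.
> 6. Go to 1.

Figure 3: The $(1+\varepsilon)$-greedy algorithm

Whenever the number of closings would reach $N$, the agent doubles $N$, updates $M$, and repeats all earlier closings in a new data structure.

The closings are legal. A closing in line 2 creates new open vertices, and so does a closing in line 5 that leads to a new state. For the remaining case, note that every visited state has a path to a goal. This path contains an unexplored action, and the root of the state can reach the leaf of the first such action. Every other vertex can reach an open leaf or a root.

In line 3, the stored open vertices are exactly the leaves of unexplored actions, and all trees have depth at most $\lambda$. If the trip has length $\ell$ and the shortest possible one has length $\ell^*$, then
$$\ell M\le(1+\varepsilon/2)\bigl(\ell^*M+(\ell^*+1)\lambda\bigr).$$
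For $\ell^*=0$ this gives $\ell=0$. For $\ell^*\ge1$ it gives
$$\ell\le(1+\varepsilon/2)(1+\varepsilon/4)\ell^*\le(1+\varepsilon)\ell^*.$$

There are at most $2e$ closings, so $N=O(e)$ and there are $O(\log e)$ restarts. The requested walks have $O(\log e)$ edges per step of the agent. We have proved our main result.

**Theorem 2** *For every fixed $\varepsilon>0$ there is a deterministic $(1+\varepsilon)$-greedy algorithm that needs no prior knowledge of the state space and computes for a total time of $e^{1+o(1)}+t\log^{O(1)}e$ during $t$ steps. In particular, its amortized deliberation time is $e^{o(1)}$.*

This algorithm allows slightly longer trips, and it sometimes pauses for a long rebuild. We show next that both concessions are necessary under the following assumption.

The **triangle hypothesis** states that, for every $\delta>0$, no deterministic algorithm decides in time $O(m^{4/3-\delta})$ whether an undirected graph with $m$ edges contains a triangle. The algorithm of [Alon et al., 1997] would reach only the exponent $4/3$ even if matrices could be multiplied in quadratic time.

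Our reductions use two known devices. Paths of increasing length come from [Roditty and Zwick, 2004]. The layered encoding of triangles, with rolled-back computations, follows [Abboud and Vassilevska Williams, 2014]. The additional difficulty here is that the agent must build the instance itself, by walking through it.

Fix a constant $\alpha\ge1$ and an $\alpha$-greedy algorithm. Put $b=\lfloor\alpha\rfloor+1$ and $L=b(b+3)$. Let $H$ be a graph with $m$ edges and no isolated vertices, and let $I$ be a non-empty set of its vertices. A **corridor** of length $\ell$ is a path of $\ell$ actions whose inner states are new and have one action each. We construct the following domain.

- The start state is a **hub**.
- Every vertex $v$ of $H$ has four **copies** $v_0,\dots,v_3$, in layers $0$ to $3$. Each copy has an action to the hub.
- Every edge $\{u,v\}$ gives actions $u_i\to v_{i+1}$ and $v_i\to u_{i+1}$ for $i=0,1,2$.
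- For $v\in I$, a corridor of length $\ell_v\ge b$ leads from $v_3$ to a **target** $v_4$. The target has an action to the hub and one **spare** action.
- For every action of a copy $x$, the hub has a corridor of length $L$ to $x$. The hub also has one spare action.
- The goal has an action to the hub.

The spare actions are specified below. One of them will lead to the goal, which makes the domain strongly connected. A vertex $v$ lies on a triangle exactly if there is a path of three steps through the layers from $v_0$ to $v_3$.

We simulate the algorithm and decide which unexplored action of a state is which only when it is executed. Since the algorithm is deterministic, the simulation equals its run on the resulting domain.

First we make the agent explore the actions of all copies, taking the copies one at a time, from layer 3 down to layer 0. To explore one action of a copy $x$, we let the next hub action be a corridor to $x$. The agent must run through it and then execute an unexplored action of $x$. There are three cases.

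1. The action leads to the hub.
2. It enters the corridor to a target. We let the first action executed at that target lead to the hub.
3. It leads to a copy in the next layer, which is fully explored. The hub is one step away and has an unexplored action. The only other visited states that can have unexplored actions are $x$ and the targets, and they are at least $b>\alpha$ steps away. The trip therefore ends at the hub.

After $O(m+\sum_{v\in I}\ell_v)$ steps, the agent is about to execute the spare action of the hub. Among the actions of visited states, only the spare ones are unexplored.

Now let $\alpha=1$. Number the vertices of $I$ as $1,\dots,g$, where $g\le\lceil\sqrt m\rceil$, and put $\ell_i=iL$. The spare action of the hub leads to $1_0$. That of $i_4$ leads to $(i+1)_0$, or to the goal if $i=g$.

Suppose that the agent arrives at $i_0$ with exactly the spare actions of $i_4,\dots,g_4$ unexplored. The target $i_4$ is at most $1+L+iL$ steps away, by way of the hub. Every later target is at least $3+(i+1)L$ steps away. Hence the agent walks to $i_4$, and the situation repeats with $i+1$. Its trip has length $3+iL$ exactly if $i$ lies on a triangle.

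The domain has $O(m)$ actions and the run has $O(m)$ steps. With amortized deliberation time $e^\gamma$, where $0\le\gamma<1/6$, we thus test $\lceil\sqrt m\rceil$ vertices in time $O(m^{1+\gamma})$.

Put $\theta=m^{1/4+\gamma/2}$. All vertices of degree at most $\theta$ can be tested in time $O(m\theta\log m)$ by checking the pairs of their neighbors. The at most $2m/\theta$ other vertices need $O(\sqrt m/\theta)$ simulations. The total time is $O(m^{5/4+\gamma/2}\log m)$, and $5/4+\gamma/2<4/3$.

**Theorem 3** *Under the triangle hypothesis, no deterministic $1$-greedy algorithm has amortized deliberation time $e^\gamma$ for a constant $\gamma<1/6$.*

Finally, let $\alpha$ be any constant, and suppose that the algorithm computes for time $O(e^\gamma)$ before each step. Let $I$ contain all vertices of $H$, and put $\ell_v=b$. The spare action of the hub now leads to a new state with one action.

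We test a set $J\subseteq I$ recursively, starting with $J=I$. When a test begins, the agent is in a new state with one action. The only other unexplored actions of visited states are the spare actions of the targets of $J$.

If $|J|>1$, we split $J$ into two halves and do the following for each half $J'$.

1. Lead the agent through the targets of $J\setminus J'$ by chaining their spare actions, and then into another new state with one action.
2. Test $J'$.
3. Undo these steps, using a log of the algorithm's memory writes.

If $J=\{v\}$, we let the action of the current state lead to $v_0$ and the spare action of $v_4$ lead to the goal. The next trip must end at $v_4$, and it has at most $\alpha(1+L+b)=O(1)$ steps.

If $v$ lies on a triangle, this trip has at most $\alpha(3+b)<L$ steps. Otherwise it must use a corridor of the hub. Indeed, $v_4$ is entered only by its corridor from $v_3$, and apart from the hub's corridors, the layers can be entered only at $v_0$. The trip then has at least $L$ steps. Its length therefore tells us whether $v$ lies on a triangle.

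Every branch of the recursion is a run on a valid domain with $O(m)$ actions, so the time limit applies to every simulated step. There are $O(m\log m)$ such steps, and undoing a computation costs no more than a constant times performing it. We detect triangles in time $O(m^{1+\gamma}\log m)$.

**Theorem 4** *Under the triangle hypothesis, for all constants $\alpha\ge1$ and $\gamma<1/3$, no deterministic $\alpha$-greedy algorithm limits its computation before every step to $O(e^\gamma)$.*

## Conclusion

Figure 4 summarizes the cost of using a map greedily in a deterministic state space.

| Trips | Deliberation is measured | Deliberation time |
|---|---|---|
| within $1+\varepsilon$ of the shortest | amortized | $e^{o(1)}$ suffices |
| exactly shortest | amortized | no exponent below $1/6$ suffices |
| within any constant factor | before each step | no exponent below $1/3$ suffices |

Figure 4: Results for deterministic algorithms (the last two rows assume the triangle hypothesis)

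An agent that accepts slightly longer trips and occasional pauses can keep its plans up to date with only subpolynomial overhead. Under the triangle hypothesis, refusing either concession makes the overhead polynomial.

The guarantee applies to each trip. It does not compare the total number of steps with that of a particular run of an exactly greedy agent or of Q-learning, which may explore actions in a different order. The algorithm also inherits the large hidden factors of current minimum-cost flow methods. Whether an elementary planner can achieve polylogarithmic overhead remains open.
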